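# Dichotomize and Amplify: The Exact Gain of Binary Activated Computation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Letarte et al. (2019) analyze a deep sign-activated network by unfolding it into a tree. Each additional hidden layer of width $d$ then multiplies their complexity term by $d$. We ask which factor the predictor really requires, and make two contributions. (i) We prove a sharp inequality for gates with independent, arbitrarily biased inputs. It shows that, for every sufficiently large odd fan-in, recursive majority is the best amplifier among read-once formulas of a given depth. (ii) For the same widths, we deduce the exact worst-case gradient of the tree predictor and the exact rate at which its dimension-free sample complexity grows with depth. The true factor is the squared slope of majority, $2d/\pi+O(1)$. For every width, it is at most $2(d+1)/3$.

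## 1 Introduction

Averaging a sign-activated network over Gaussian weights gives a smooth predictor with a PAC-Bayesian guarantee. To compute this average layer by layer, the PBGNet algorithm of Letarte et al. (2019) unfolds the network into a tree and perturbs each copy of a weight independently. The Kullback-Leibler (KL) term then counts every copy. Biggs and Guedj (2021) and Fortier-Dubois et al. (2023) avoid this cost by dropping the tree, which changes the predictor.

We keep the predictor and ask *how much a layer of the tree can amplify a change in the layers below it*. The KL term allows a squared gain of $d$ per layer, whereas majority neurons achieve about $2d/\pi$. Majority is the steepest gate on unbiased inputs (see O'Donnell, 2014), but this fact cannot be iterated. Hidden neurons may be biased, and an OR of rare inputs has slope close to $d$.

The question belongs to the theory of probability amplification begun by Moore and Shannon (1956). Boppana (1989) showed that the AND/OR amplifier of Valiant (1984) is optimal by dividing slopes by a potential, the binary entropy. We borrow this device with a different potential. Dubiner and Zwick (1997) treat non-monotone formulas, Gupta and Mahajan (1996) treat monotone three-input gates, and Ho (2026) proves the sharp entropy inequality for an AND of any number of equally biased inputs. The slope of majority also determines the noise threshold of formulas with odd fan-in (Hajek and Weller, 1991; Evans and Schulman, 2003). In that setting, gate noise rules out the strongly biased signals that we must handle.

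For arbitrary noiseless gates of large fan-in, the best upper bound we know on the squared gain is the Moore-Shannon value $d$. We determine the exact value for all large odd $d$, and determine it up to an additive constant for even $d$.

**Organisation of the paper.** Section 2 fixes the notation. Section 3 states the main inequality for one neuron, and Section 4 propagates it through a network. Section 5 gives upper and lower generalization bounds, and Section 6 lists what remains open. The longer proofs are in Appendix A.

## 2 Framework and notation

A *gate* of fan-in $d$ is any function $f:\{-1,1\}^d\to[-1,1]$. We identify it with its multilinear extension
$$f(\mathbf m)=\sum_{\mathbf s\in\{-1,1\}^d}f(\mathbf s)\prod_{i=1}^d\frac{1+s_im_i}{2},\qquad \mathbf m\in[-1,1]^d,$$
which is its mean on independent signs with means $m_i$. Bessel's inequality for the constant function and the standardized signs gives
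$$\sum_i(1-m_i^2)\,\partial_if(\mathbf m)^2\le 1-f(\mathbf m)^2.\tag{1}$$

### 2.1 Elements of the tree aggregation

Consider widths $d_0,\dots,d_L$ with $d_L=1$, and weights $\theta=\mathrm{vec}(\mathbf W_1,\dots,\mathbf W_L)$. The $j$th row of $\mathbf W_k$ is $\mathbf w_k^j$. For $\mathbf x\neq0$, put $\bar{\mathbf x}=\mathbf x/\|\mathbf x\|$. The PBGNet predictor is $G_\theta(\mathbf x)=m_L^1$, where
$$m_1^j=\mathrm{erf}\Big(\tfrac{\mathbf w_1^j\cdot\bar{\mathbf x}}{\sqrt2}\Big),\qquad m_{k+1}^j=f_{k+1}^j(\mathbf m_k),\qquad f_{k+1}^j(\mathbf s)=\mathrm{erf}\Big(\tfrac{\mathbf w_{k+1}^j\cdot\mathbf s}{\sqrt{2d_k}}\Big)\ \text{ on }\{-1,1\}^{d_k}.$$
We write $\mathcal L_{\mathcal D}$ and $\widehat{\mathcal L}_S$ for the means of the linear loss $\frac12(1-yG_\theta(\mathbf x))$ under a distribution $\mathcal D$ and on a sample $S\sim\mathcal D^n$. For prior weights $\mu=\mathrm{vec}(\mathbf U_1,\dots,\mathbf U_L)$, the KL term of Letarte et al. is
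$$\tfrac12\sum_{k=1}^Ld^\dagger_{k+1}\|\mathbf W_k-\mathbf U_k\|_F^2,\qquad d^\dagger_{k+1}=\prod_{i=k+1}^{L-1}d_i .\tag{2}$$
Empty products equal one.

### 2.2 Elementary building blocks: majority and Gaussian averages

Define
$$\lambda_d=\Big(\int_0^\infty\cosh^{-(d+1)}\tau\,d\tau\Big)^{-1}.$$
For odd $d$, the majority of $d$ independent signs of mean $z$ has mean
$$\mathrm{maj}_d(z)=\lambda_d\int_0^z(1-y^2)^{(d-1)/2}dy.\tag{3}$$
Thus $\lambda_d$ is its slope at zero. For instance, $\lambda_3=3/2$ and $\lambda_5=15/8$. For all integers $1\le p\le d$,
$$\tfrac2\pi d\le\lambda_d^2\le\tfrac2\pi(d+1),\qquad \lambda_d-\lambda_p\ge\frac{d-p}{2\pi\sqrt d}.\tag{4}$$
We let $d^\circ$ denote the largest odd integer not exceeding $d$.

Our potential is
$$h(m)=(1-m^2)^{3/4}.$$
An inequality of Pólya (1949) reads, in this notation,
$$h\big(\mathrm{erf}(b/\sqrt2)\big)\ge e^{-3b^2/(2\pi)}\qquad\text{for all } b\in\mathbb R.\tag{5}$$

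**Lemma 1.** *Let $q(\boldsymbol\xi)=\mathbb E\,\phi(\boldsymbol\xi+\mathbf g)$, where $\mathbf g$ is a standard Gaussian vector and $\phi$ is measurable with $|\phi|\le1$. Then $\|\nabla q\|\le\sqrt{2/\pi}\;h(q)$.*

Appendix A.1 derives (3)–(5) and Lemma 1.

## 3 The case of a single neuron

Put
$$\Delta_f(\mathbf m)=\sum_{i=1}^dh(m_i)\,|\partial_if(\mathbf m)|.$$
The *gain* $\Lambda_d$ is the least constant such that
$$\Delta_f(\mathbf m)\le\Lambda_d\,h\big(f(\mathbf m)\big)\tag{6}$$
for all gates $f$ of fan-in $d$ and all $\mathbf m\in[-1,1]^d$. It is nondecreasing in $d$. Taking the majority of $d^\circ$ inputs at $\mathbf m=0$ shows that $\Lambda_d\ge\lambda_{d^\circ}\geq 1$.

**Theorem 2.**

*(i) For every $d\ge1$, we have $\Lambda_d^2\le\frac23(d+1)$.*

*(ii) There is an absolute constant $d_*$ such that $\Lambda_d\le\lambda_d$ for all $d\ge d_*$. In particular, $\Lambda_d=\lambda_d$ for every odd $d\ge d_*$.*

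**Choice of the potential.** With exponent $1/2$ in $h$, inequality (1) gives the constant $\sqrt d$, and an OR of rare inputs shows that this cannot be improved. A larger exponent discounts such inputs. The proof also needs the exponent to stay below $\pi/4$, which appears as the inequality $3/(2\pi)<1/2$ when we apply (5).

**Proof strategy.** We take a pair $(f,\mathbf m)$ that maximizes the ratio in (6), and tilt the inputs exponentially with initial speeds $h(m_i)$. The second-order condition for a maximum gives (i), and shows that the output of a maximizer is not too biased. For (ii), we integrate along the whole tilt. A slope larger than that of majority would push the output out of $[-1,1]$. The details are in Appendices A.2–A.4.

## 4 Extension to multilayer networks

The same potential appears on both sides of (6), so the inequality composes.

**Corollary 3.** *Let $g$ be a read-once Boolean formula of depth at most $L$, with arbitrary gates of fan-in at most $d$. Then $\Delta_g\le\Lambda_d^L\,h(g)$. In particular, for odd $d\ge d_*$,*
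$$\sum_i|\partial_ig(0)|\le\lambda_d^L,$$
*with equality for recursive majority of depth $L$.*

*Proof.* Write $g=f(g_1,\dots,g_p)$ with $p\le d$. The $g_j$ use disjoint variables, so this identity also holds for the multilinear extensions. By the chain rule and induction,
$$\Delta_g\le\sum_j|\partial_jf|\,\Delta_{g_j}\le\Lambda_d^{L-1}\sum_j|\partial_jf|\,h(g_j)\le\Lambda_d^Lh(g).$$
The equality case follows from (3). ∎

For monotone $g$, the sum in Corollary 3 is the total influence. Recursive majority therefore maximizes it at every depth.

We now return to PBGNet. Lemma 1, applied to all the tree parameters at once, gives $\|\nabla_{\mathbf W_k}G_\theta\|_F^2\le\frac2\pi d^\dagger_{k+1}$. The next theorem replaces each $d_i$ in this product by $\Lambda_{d_i}^2$.

**Theorem 4.** *For every architecture and every layer $k$,*
$$\frac2\pi\prod_{i=k+1}^{L-1}\lambda_{d_i^\circ}^2\ \le\ \sup_{\theta,\mathbf x}\|\nabla_{\mathbf W_k}G_\theta(\mathbf x)\|_F^2\ \le\ \frac2\pi\prod_{i=k+1}^{L-1}\Lambda_{d_i}^2 .$$
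*The two sides coincide when the hidden widths are odd and at least $d_*$.*

*Proof.* For $k=L$, the upper bound is Lemma 1. For $k<L$, we have
$$m_{k+1}^j=\mathbb E\,f_{k+1}^j\Big(\big(\mathrm{sgn}((\mathbf w_k^i+\mathbf g^i)\cdot\mathbf s^i)\big)_{i\le d_k}\Big).$$
Here the $\mathbf g^i$ are standard Gaussian vectors and the $\mathbf s^i$ are vectors of independent signs with mean $\mathbf m_{k-1}$, all mutually independent. When $k=1$, take $\mathbf s^i=\mathbf x$.

Hence Lemma 1 applies to $m_{k+1}^j$ as a function of $\mathbf W_k$. Along any unit direction for $\mathbf W_k$, the derivatives satisfy $|\dot m_{k+1}^j|\le\sqrt{2/\pi}\,h(m_{k+1}^j)$. If $|\dot m_l^j|\le B\,h(m_l^j)$ for all $j$ in a layer $l>k$, then (6) gives $|\dot m_{l+1}^j|\le B\Lambda_{d_l}h(m_{l+1}^j)$. Iterating and using $h\le1$ proves the upper bound.

For the lower bound, take $\mathbf W_k=0$ and choose the other layers as follows, with $A\to\infty$.

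- Below layer $k$, every row is $A\bar{\mathbf x}$ in the first layer and $A\mathbf e_1$ in the others. If $k>1$, this makes $\mathbf m_{k-1}\to(1,\dots,1)$. In all cases, $\|\nabla_{\mathbf w_k^1}m_k^1\|\to\sqrt{2/\pi}$.
- In layer $k+1$, every row is $A\mathbf e_1$, so every gate tends to $\mathbf s\mapsto s_1$.
- In each later layer $l+1$, every row has its first $d_l^\circ$ entries equal to $A$ and any other entry zero, so every gate tends to a majority.

Gates are polynomials of bounded degree, so their derivatives converge as well. All means from layer $k$ onward are zero, and the chain rule with (3) gives the claim. ∎

## 5 The statistical cost of depth in PBGNet

Let all hidden layers have width $d$. Define $\mathfrak C(d,L)$ as the least constant such that, for every input dimension $d_0$, prior $\mu$, radius $R$, sample size $n$ and distribution $\mathcal D$,
$$\mathbb E_S\sup_{\|\theta-\mu\|\le R}\big[\mathcal L_{\mathcal D}(G_\theta)-\widehat{\mathcal L}_S(G_\theta)\big]\le R\sqrt{\mathfrak C(d,L)/n}.$$
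The usual change-of-measure argument bounds the left side by $\sqrt{\kappa/(2n)}$, where $\kappa$ is the largest value of (2) on the ball. The tree analysis thus gives $\mathfrak C(d,L)\le d^{L-2}/4$.

**Theorem 5.** *For all $d\ge3$ and $L\ge2$,*
$$\tfrac1{128}\,\lambda_{d^\circ}^{2(L-2)}\ \le\ \mathfrak C(d,L)\ \le\ 156\,d\,\Lambda_d^{2(L-2)}.$$
*Consequently, for every odd $d\ge d_*$,*
$$\lim_{L\to\infty}\mathfrak C(d,L)^{1/L}=\lambda_d^2=\Big[\frac{d}{2^{d-1}}\binom{d-1}{(d-1)/2}\Big]^2 .$$
*Moreover, for any fixed $\mu$, with probability at least $1-\delta$ over $S$, every $\theta$ satisfies*
$$\mathcal L_{\mathcal D}(G_\theta)\le\widehat{\mathcal L}_S(G_\theta)+\frac{2\sqrt{\mathfrak C(d,L)}\,\|\theta-\mu\|+2+\sqrt{\tfrac12\ln(1/\delta)}}{\sqrt n}.$$

The proof is in Appendix A.5. By Theorem 2(i), the tree analysis overestimates $\mathfrak C(d,L)$ by a factor exponential in $L$ at every width $d\ge3$. At width $100$, for example, the true factor per layer lies between $63$ and $67.4$.

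## 6 Conclusion and perspectives

For large odd widths, each factor $d$ in the PBGNet complexity term should be the squared slope of majority. No arrangement of biased neurons or unequal weights amplifies faster.

Some limits remain. We have not computed $d_*$, and we conjecture that $\Lambda_d=\lambda_d$ for all odd $d$. For large even $d$, we only locate the rate between $\lambda_{d-1}^2$ and $\lambda_d^2$. Theorem 5 concerns worst-case priors and unrestricted input dimension. Because of its prefactor, it does not improve the numerical certificates of networks with only a few layers.

## A Supplementary Material

Throughout, $\psi=\ln\cosh$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### A.1 The facts of Section 2.2

**Majority.** The derivative of $\mathrm{maj}_d$ is $d$ times the probability that $d-1$ signs are tied, so it is proportional to $(1-z^2)^{(d-1)/2}$. The condition $\mathrm{maj}_d(1)=1$ and the substitution $y=\tanh\tau$ give (3).

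**The numbers $\lambda_j$.** The reciprocal $1/\lambda_j$ is the Wallis integral $\int_0^{\pi/2}\cos^jt\,dt$. Hence $\lambda_j$ increases and $\lambda_j\lambda_{j+1}=\frac2\pi(j+1)$, which gives the first part of (4). By Cauchy-Schwarz,
$$\lambda_j^2\ge\lambda_{j-1}\lambda_{j+1}=(1+1/j)\lambda_{j-1}^2.$$
For $j\ge2$ we therefore have $\lambda_j^2-\lambda_{j-1}^2\ge1/\pi$, while $\lambda_j+\lambda_{j-1}\le2\sqrt j$. Dividing and summing gives the second part.

**Pólya's inequality.** The square $[-|b|,|b|]^2$ has no more Gaussian measure than the centered disc of equal area. Thus $\mathrm{erf}(b/\sqrt2)^2\le1-e^{-2b^2/\pi}$, which is (5).

**Lemma 1.** If $|q(\boldsymbol\xi)|=1$, then $q$ is constant. Otherwise, write $q(\boldsymbol\xi)=\mathrm{erf}(b/\sqrt2)$. The derivative along a unit vector $\mathbf v$ is $\mathbb E[\phi(\boldsymbol\xi+\mathbf g)\,\mathbf v\cdot\mathbf g]$. By the Neyman-Pearson lemma, among functions bounded by one with this mean, the expression is maximized by $\mathrm{sgn}(\mathbf v\cdot\mathbf g+b)$. The maximum is $\sqrt{2/\pi}\,e^{-b^2/2}$, and (5) concludes. ∎

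### A.2 Tilting a monotone gate

Let $f$ be nondecreasing in each coordinate, let $\mathbf m$ have all coordinates in $(-1,1)$, and suppose that $\Delta:=\Delta_f(\mathbf m)>0$. Write $m_j=\tanh u_j$ and $a_j=(1-m_j^2)^{-1/4}$. Define
$$m_j(\tau)=\tanh(u_j+a_j\tau),\qquad K_j(\tau)=\psi(u_j+a_j\tau)-\psi(u_j)-a_jm_j\tau,\qquad K=\sum_jK_j .$$
Then $m_j'(0)=h(m_j)$, $K_j(0)=K_j'(0)=0$ and $K_j''(0)=\sqrt{1-m_j^2}$. For $s=\pm1$,
$$\frac{1+s\,m_j(\tau)}{1+s\,m_j}=e^{a_j(s-m_j)\tau-K_j(\tau)},\qquad \frac{1-m_j(\tau)^2}{1-m_j^2}=e^{-2a_jm_j\tau-2K_j(\tau)}.\tag{7}$$

By monotonicity,
$$\nu(i,\mathbf s_{-i})=\frac{h(m_i)}\Delta\,\partial_if(\mathbf s_{-i})\prod_{j\ne i}\frac{1+s_jm_j}2$$
is a probability distribution on pairs made of an index $i$ and signs $\mathbf s_{-i}$ for the other coordinates. Consider the random variables
$$\beta=-2a_im_i+\sum_{j\ne i}a_j(s_j-m_j),\qquad \gamma=\beta+\tfrac12a_im_i .$$
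Put $F(\tau)=f(\mathbf m(\tau))$ and $H(\tau)=\Delta_f(\mathbf m(\tau))$. The chain rule and (7) give
$$F'(\tau)=\Delta\,\mathbb E_\nu\,e^{\beta\tau-K_i(\tau)-K(\tau)},\qquad H(\tau)=\Delta\,\mathbb E_\nu\,e^{\gamma\tau-K_i(\tau)/2-K(\tau)}.\tag{8}$$

### A.3 Proof of Theorem 2(i)

**Choosing a maximizer.** Fix $\vartheta\in(0,1)$. Let $\Lambda>0$ be the maximum of $\Delta_f(\mathbf m)/h(f(\mathbf m))$ over gates with $|f|\le\vartheta$ and over $\mathbf m\in[-1,1]^d$. It is attained, by compactness. For both parts of the theorem it suffices to bound $\Lambda$ uniformly in $\vartheta$, since we may then apply the bound to $\vartheta f$ and let $\vartheta\to1$.

Take a maximizer and substitute into $f$ the coordinates equal to $\pm1$. This leaves $d'\le d$ coordinates, all in $(-1,1)$. After reflecting some of them, we may assume that $\partial_if(\mathbf m)\ge0$ for all $i$. Then
$$\Delta_f(\mathbf m)=\mathbb E[f(\mathbf s)Y],\qquad Y=\sum_ia_i(s_i-m_i).$$
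Choose a gate $\tilde f$ with the same mean as $f$ that equals $\vartheta$ when $Y>y_0$, equals $-\vartheta$ when $Y<y_0$, and takes a constant value in $[-\vartheta,\vartheta]$ when $Y=y_0$. This gate is nondecreasing, and $(\tilde f-f)(Y-y_0)\ge0$, so it is also a maximizer. We may therefore assume that $f$ is nondecreasing and use Appendix A.2.

**Optimality conditions.** Put $q=f(\mathbf m)$, $r=\sqrt{1-q^2}$ and $t=\Lambda h'(q)$, so that $\Delta=\Lambda h(q)$. We have $H(\tau)\le\Lambda h(F(\tau))$, with equality at $\tau=0$. By (8), equality of the first derivatives gives $\mathbb E_\nu\gamma=t$. The second derivatives then satisfy
$$\frac{H''(0)}\Delta\ge t^2-\frac12-\sum_j\sqrt{1-m_j^2},\qquad \frac{(\Lambda h\circ F)''(0)}\Delta=\Lambda^2h(q)h''(q)+t^2-\frac t2\,\mathbb E_\nu[a_im_i].$$
Since $H''(0)\le(\Lambda h\circ F)''(0)$ and $-h(q)h''(q)=\frac34(1+r^2)/r$, we obtain
$$\frac34\Lambda^2\,\frac{1+r^2}{r}\le\frac12+\sum_j\sqrt{1-m_j^2}+\frac{|t|}2\,\big|\mathbb E_\nu[a_im_i]\big|.$$

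The middle term is at most $\sqrt{d'(d'-\|\mathbf m\|^2)}$. For the last term, $|t|/\Delta=3|q|/(2r^2)$, and (1) gives
$$\Delta\,\big|\mathbb E_\nu[a_im_i]\big|=\Big|\sum_im_i\sqrt{1-m_i^2}\,\partial_if(\mathbf m)\Big|\le r\|\mathbf m\|.$$
Multiplying by $r$, then using Cauchy-Schwarz and $d'\le d$, we get
$$\tfrac34\Lambda^2(1+r^2)\le\tfrac r2+r\sqrt{d'}\sqrt{d'-\|\mathbf m\|^2}+\tfrac34|q|\,\|\mathbf m\|\le\tfrac r2+\sqrt{d^2r^2+\tfrac9{16}d(1-r^2)}.\tag{9}$$

**Conclusion.** Let $B=(2d+1)/4$. Then $B^2\ge\frac9{16}d$ and $4B^2\ge d^2+d$. Using $(1-r^2)^2\ge(1-r^2)-r^2$,
$$B^2(1+r^2)^2=B^2(1-r^2)^2+4B^2r^2\ge\tfrac9{16}d(1-r^2)+d^2r^2 .$$
Also $r/2\le(1+r^2)/4$. Thus (9) yields $\frac34\Lambda^2\le\frac14+B=\frac{d+1}2$. ∎

### A.4 Proof of Theorem 2(ii)

**Lemma 6.** *In the notation of Appendix A.2, for every real $\tau$,*
$$K_j(\tau)\le\psi(\tau)+m_j(\tanh\tau-\tau)-\tfrac14m_j^2\tau^2+Cm_j^2|\tau|^3e^{2a_j|\tau|}.$$

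*Proof.* Write $m,u,a$ for $m_j,u_j,a_j$, and let $\varrho(\tau)=K_j(\tau)-\psi(\tau)-m(\tanh\tau-\tau)$. Then $\varrho(0)=\varrho'(0)=0$ and $\varrho''(0)=\sqrt{1-m^2}-1\le-m^2/2$. By Taylor's formula, it suffices to show that $|\varrho'''(\tau)|\le Cm^2e^{2a|\tau|}$.

View $u$ and $a$ as functions of $m$, and put $\varphi(m,\tau)=a^3\psi'''(u+a\tau)$. Then
$$\varrho'''(\tau)=\varphi(m,\tau)-\varphi(0,\tau)-m\,\partial_m\varphi(0,\tau).$$
Each derivative of $\psi$ is bounded. On $|m|\le\frac12$ this gives $|\partial_m^2\varphi|\le C(1+\tau^2)$, which suffices because $a\ge1$. For $|m|>\frac12$, the last two terms are bounded, and
$$|\varphi(m,\tau)|\le2a^3\cosh^{-2}(u+a\tau)\le2a^3(1-m^2)e^{2a|\tau|}\le2e^{2a|\tau|}.\qquad∎$$

Now let $d$ be large, and suppose that the maximizer of Appendix A.3 has $\Lambda>\lambda_d$. None of the thresholds below depends on $\vartheta$.

**Step 1: removing extreme inputs.** By (4) and (9),
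$$\tfrac3{2\pi}d\le\tfrac12+dr+\tfrac34\sqrt d.$$
Hence $r\ge\frac25$ and $h(q)=r^{3/2}\ge\frac14$ for large $d$.

Substitute into $f$ the values $m_j$ of all coordinates with $h(m_j)<1/(26\sqrt d)$. This leaves a nondecreasing gate on $p$ coordinates with the same mean $q$. From now on, $\Delta$ and the notation of Appendix A.2 refer to this gate. Since $|\partial_jf|\le1$,
$$\Delta>\lambda_dh(q)-\frac{d-p}{26\sqrt d}\ge\frac{\sqrt d}7.$$
By (1), $\Delta\le\sqrt p$, so $p\ge d/49$. The second part of (4), together with $8\pi<26$, now gives
$$\Delta>\lambda_p\,h(q).\tag{10}$$
Put $N=p+1$, which tends to infinity with $d$. The remaining coordinates satisfy $a_j=h(m_j)^{-1/3}\le3d^{1/6}\le\sqrt N/2$. We shall contradict (10).

**Step 2: integrating along the tilt.** Let $\nu_j$ be the $\nu$-probability that $i=j$. The weights $\omega_j=(1+\nu_j)/N$ sum to one. Define
$$b=\frac{\mathbb E_\nu\beta}{\sqrt N},\qquad V(x)=N\sum_j\omega_jK_j\Big(\frac x{\sqrt N}\Big),\qquad I_\pm=\int_0^\infty e^{\pm bx-V(\pm x)}dx .$$
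Jensen's inequality in (8) gives $F'(x/\sqrt N)\ge\Delta e^{bx-V(x)}$. Since $F(0)=q$ and $|F|\le1$,
$$1\mp q\ge\Delta I_\pm/\sqrt N.\tag{11}$$

Consider the function
$$\Psi(y,z)=\frac{y+z}2-\frac12\psi\Big(\frac{y-z}2\Big).$$
It increases in each argument. It also satisfies $\Psi(y+w,z+w)=\Psi(y,z)+w$ and $\Psi(\ln(1-q),\ln(1+q))=\ln h(q)$. So (11) implies
$$\ln h(q)\ge\ln(\Delta/\sqrt N)+\Psi(\ln I_+,\ln I_-).$$
To contradict (10), it remains to prove
$$\Psi(\ln I_+,\ln I_-)\ge\ln(\sqrt N/\lambda_p).\tag{12}$$

**Step 3: comparison with unbiased inputs.** Put $\bar m=\sum_j\omega_jm_j$ and $\sigma^2=\sum_j\omega_jm_j^2$, so that $|\bar m|\le\sigma\le1$. Define
$$V_0(x)=N\psi(x/\sqrt N),\qquad \chi(x)=N\big(\tanh(x/\sqrt N)-x/\sqrt N\big).$$
The function $\chi$ is odd, and $|\chi(x)|\le|x|^3/\sqrt N$. Lemma 6 gives
$$V(x)\le V_0(x)+\bar m\chi(x)-\sigma^2\big(\tfrac14x^2-CN^{-1/2}|x|^3e^{|x|}\big).\tag{13}$$
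In particular, $V\le C$ on $[-1,1]$. By (11) and $\Delta\ge\sqrt d/7$, we also have $I_\pm\le C$. Hence $\int_0^1e^{|b|x}dx\le C$, and $|b|\le b_0$ for an absolute constant $b_0$.

For $|v|\le b_0$, let $Z_N(v)=\int_0^\infty e^{vx-V_0(x)}dx$, and let $\mathbb E_v$ denote expectation under the corresponding normalized density on $(0,\infty)$. For $x\ge0$, we have $V_0(x)\ge\frac13\min(x^2,\sqrt Nx)$, and $V_0(x)\to x^2/2$ as $N\to\infty$. By dominated convergence, $Z_N$ and each of its derivatives converge uniformly on $[-b_0,b_0]$ to those of
$$Z_\infty(v)=\sqrt{\pi/2}\;e^{v^2/2}\big(1+\mathrm{erf}(v/\sqrt2)\big).$$
For large $N$, uniformly in $|v|\le b_0$, we likewise have $\mathbb E_vx^2\ge c$ and $\mathbb E_v[(1+x^4)e^x]\le C$. The function $J(v)=\mathbb E_v\chi$ has derivative $\mathrm{Cov}_v(x,\chi)$, so $|J|$ and $|J'|$ are at most $C/\sqrt N$.

Jensen's inequality and (13) now give, for large $N$,
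$$\ln I_\pm\ge y_\pm:=\ln Z_N(\pm b)\mp\bar mJ(\pm b)+c\sigma^2 .$$
Put $\eta=\frac12\ln\big(Z_N(b)/Z_N(-b)\big)$, so that $|\eta|\le C|b|$. Then
$$\frac{y_++y_-}2\ge\frac{\ln Z_N(b)+\ln Z_N(-b)}2+c\sigma^2-\frac{C\sigma|b|}{\sqrt N},\qquad \Big|\frac{y_+-y_-}2-\eta\Big|\le\frac{C\sigma}{\sqrt N}.$$
Define $\Theta_N(v)=\Psi(\ln Z_N(v),\ln Z_N(-v))$. Since $\psi(\eta+\zeta)\le\psi(\eta)+|\eta\zeta|+\zeta^2/2$ for all $\zeta$,
$$\Psi(\ln I_+,\ln I_-)\ge\Theta_N(b)+c\sigma^2-C\Big(\frac{\sigma|b|}{\sqrt N}+\frac{\sigma^2}N\Big).\tag{14}$$

**Step 4: conclusion.** By (5),
$$\Theta_\infty(b)-\Theta_\infty(0)=\frac{b^2}2+\ln h\big(\mathrm{erf}(b/\sqrt2)\big)\ge\Big(\frac12-\frac3{2\pi}\Big)b^2,$$
and $\frac12-\frac3{2\pi}>\frac1{50}$. The function $\Theta_N-\Theta_\infty$ is even, and its second derivative tends to zero uniformly on $[-b_0,b_0]$. Therefore $\Theta_N(b)\ge\Theta_N(0)+b^2/50$ for large $N$.

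For large $N$, the positive terms $b^2/50+c\sigma^2$ dominate the error term in (14). Finally,
$$\Theta_N(0)=\ln Z_N(0)=\ln(\sqrt N/\lambda_p)$$
exactly, by the definition of $\lambda_p$. This proves (12). ∎

### A.5 Proof of Theorem 5

**Lemma 7** (Maurer, 2016, Theorem 3). *Let $T$ be countable, and let $g_i:T\to\mathbb R$ and $\Phi_i:T\to\mathbb R^M$ satisfy $|g_i(\theta)-g_i(\theta')|\le\|\Phi_i(\theta)-\Phi_i(\theta')\|$ for $i\le n$. For independent uniform signs $\epsilon_i$ and $\epsilon_{il}$,*
$$\mathbb E\sup_{\theta\in T}\sum_i\epsilon_ig_i(\theta)\le\sqrt2\;\mathbb E\sup_{\theta\in T}\sum_{i,l}\epsilon_{il}\Phi_i(\theta)_l .$$

**Upper bound.** Let $c_k=\Lambda_d^{L-1-k}$ for $k<L$, and $c_L=1$. Change one layer at a time and apply Theorem 4. As $G_\theta(\mathbf x)$ depends on $\mathbf W_1$ only through $\mathbf W_1\bar{\mathbf x}$,
$$|G_\theta(\mathbf x)-G_{\theta'}(\mathbf x)|\le c_1\|(\mathbf W_1-\mathbf W_1')\bar{\mathbf x}\|+\sum_{k\ge2}c_k\|\mathbf W_k-\mathbf W_k'\|_F .$$
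By Cauchy-Schwarz with weights $2^{-k}$, Lemma 7 applies on a countable dense subset of the ball, with $g_i(\theta)=G_\theta(\mathbf x_i)$ and
$$\Phi_i(\theta)=\Big(\sqrt2\,c_1(\mathbf W_1-\mathbf U_1)\bar{\mathbf x}_i,\ \big(2^{k/2}c_k(\mathbf W_k-\mathbf U_k)\big)_{k\ge2}\Big).$$
The resulting random sum has the form $\langle\theta-\mu,\Gamma\rangle$, where
$$\mathbb E\|\Gamma\|^2=n\sum_k2^kc_k^2D_k,\qquad D_1=D_L=d,\qquad D_k=d^2\text{ otherwise}.$$
Symmetrization bounds the expected supremum of the generalization gap by $\frac1n\mathbb E\sup_\theta\sum_i\epsilon_iG_\theta(\mathbf x_i)$. Hence $\mathfrak C(d,L)\le2\sum_k2^kc_k^2D_k$. For $d\ge3$, we have $\Lambda_d^2\ge\lambda_{d^\circ}^2\ge\max(9/4,d/2)$, so
$$\mathfrak C(d,L)\le2d\Lambda_d^{2(L-2)}\Big(2+8\sum_{k\ge2}(8/9)^{k-2}+4\Big)=156\,d\,\Lambda_d^{2(L-2)} .$$

**Lower bound.** Put $\lambda=\lambda_{d^\circ}\ge3/2$ and $j=L-2$. By (3), (4) and Bernoulli's inequality,
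$$\lambda z\big(1-(\lambda z)^2/3\big)\le\mathrm{maj}_{d^\circ}(z)\le\lambda z\qquad\text{for }0\le z\le1.$$
Let $z_0=\mathrm{erf}(\lambda^{-j}/\sqrt2)$, which lies in $[\frac23\lambda^{-j},\lambda^{-j}]$, and let $z_{i+1}=\mathrm{maj}_{d^\circ}(z_i)$. Then
$$z_j\ge\frac23\prod_{i=1}^j\Big(1-\frac{\lambda^{2(i-j)}}3\Big)\ge\frac23\Big(1-\frac13\cdot\frac95\Big)>\frac14 .$$

Take $d_0=2n$, and let $\mu$ be the network built in the proof of Theorem 4 for $k=1$. Given $\boldsymbol\varepsilon\in\{-1,1\}^{2n}$, obtain $\theta$ from $\mu$ by setting $\mathbf w_1^1=\lambda^{-j}\boldsymbol\varepsilon$. Then $\|\theta-\mu\|=R:=\sqrt{2n}\,\lambda^{-j}$. All gates are odd functions, so $G_\theta(\mathbf e_i)=\varepsilon_ig_A$ for a number $g_A$ that tends to $z_j$ as $A\to\infty$. Fix $A$ such that $g_A\ge\frac14$.

Let $\mathcal D$ be uniform on the $2n$ examples $(\mathbf e_i,+1)$. For any sample, choose $\varepsilon_i=+1$ exactly when $\mathbf e_i$ was observed. Then $\widehat{\mathcal L}_S(G_\theta)\le\frac38$ and $\mathcal L_{\mathcal D}(G_\theta)\ge\frac12$. Hence $\frac18\le R\sqrt{\mathfrak C(d,L)/n}$, that is, $\mathfrak C(d,L)\ge\lambda^{2j}/128$. The stated limit follows from the two bounds and Theorem 2(ii).

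**High-probability bound.** For each integer $l\ge1$, apply McDiarmid's inequality to the supremum of the gap over the ball of radius $l/\sqrt{\mathfrak C(d,L)}$, with failure probability $\delta/(l(l+1))$. With probability at least $1-\delta$, simultaneously for all $l$, that supremum is at most
$$\frac l{\sqrt n}+\sqrt{\frac{\ln(l(l+1)/\delta)}{2n}}\le\frac{2l+\sqrt{\frac12\ln(1/\delta)}}{\sqrt n}.$$
Taking $l=\lfloor\sqrt{\mathfrak C(d,L)}\,\|\theta-\mu\|\rfloor+1$ completes the proof. ∎
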